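# Robust principal component analysis with an unknown centre and the Kakeya problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Principal component analysis with spatial signs needs a centre, and pairwise differences are the usual way to do without one. We study, at the population level, what an unknown centre costs under heavy contamination. A fraction $\alpha$ of the distribution is elliptical with eigenvalue ratio $\lambda_2/\lambda_1\le\sigma^2$, the rest is arbitrary, and $\alpha$ and $\sigma$ are given. In fixed dimension $p$, the fraction needed to prevent breakdown of the first eigenvector is of order $\sigma$ with a known centre and of order $\sigma^{1/2}$ with signs of differences. We show that for the best method with an unknown centre it is of order $\sigma\log(e/\sigma)$, uniformly in $p$.

We then ask how many axes must be reported so that one is within angle $\sigma$ of the first eigenvector. For fixed $p$ and the worst $\sigma$, the order is $\alpha^{-1}$ with a known centre and $\alpha^{-2}$ with signs of differences. With an unknown centre it is at least $\alpha^{-1}\log^{p-1}(e/\alpha)$, and $\alpha^{-1-o(1)}$ axes suffice if and only if the tube form of the Kakeya conjecture holds in $\mathbb R^p$.

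*Keywords:* Breakdown point, Kakeya conjecture, maximum bias, pairwise differences, spatial sign vector

## 1. Introduction

Locantore et al. (1999) and Marden (1999) made principal component analysis (PCA) resistant to outliers by replacing each centred observation with its spatial sign. The centre can be avoided by taking signs of pairwise differences (Dümbgen, 1998; Visuri et al., 2000). Taskinen et al. (2012) compared the two approaches at elliptical distributions. They showed that both give the correct eigenvectors with bounded influence functions, and that differences give high efficiency. This leaves open how much robustness is lost by removing the centre in this way, and whether another method would lose less.

These are questions about maximum bias (Huber, 1964; He and Simpson, 1993). For scatter matrices, maximum bias is usually computed with a known centre (Adrover, 1998; Adrover and Ruiz, 2025). Chen et al. (2018) obtained minimax rates under light contamination, where differencing affects only constants. Dümbgen and Tyler (2005) studied the breakdown of Tyler's (1987) matrix and its symmetrised version. Tyler (2005) pointed out that the breakdown point of a matrix says nothing about its eigenvectors, and expected the best bound for eigenvectors to depend on the uncontaminated distribution. Zamar (1992) found a bound of this kind for orthogonal regression M-estimates. When outliers form a majority, one reports a list of candidates (Charikar et al., 2017). Bakshi and Kothari (2021) and Ivkov and Kothari (2022) give algorithms of this type for subspaces and covariance matrices.

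We show that, when the elliptical fraction is small, signs of differences are suboptimal by a power. We also show that no method matches the known-centre performance, even at the normal model. The reason is that long thin ellipsoids with different directions can be translated so that their union is small. This is the phenomenon of Besicovitch (1928), and it leads to an equivalence between a robustness bound and the Kakeya conjecture.

The geometric tools are borrowed. Our example adapts the digit construction of Keich (1999) to normal densities. The upper bounds use the second moment argument of Córdoba (1977), the choice of signs of Bang (1951), the slicing method of Bourgain (1999), and theorems of Katz and Tao (1999) and Wang and Zahl (2025).

Section 2 sets up the problem, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. PCA under contamination

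### 2.1. Notation

Let $p\ge2$ and $0<\sigma<1$. The model $\mathcal E_\sigma$ consists of the distributions of

$$x=\mu+r\,\Gamma\Lambda^{1/2}u. \tag{1}$$

Here $u$ is uniform on the unit sphere of $\mathbb R^p$, the radius $r>0$ is independent of $u$ and otherwise arbitrary, and $\Gamma$ is orthogonal. The matrix $\Lambda$ is diagonal with $\lambda_1=1$ and $\sigma^2\ge\lambda_2\ge\dots\ge\lambda_p>0$. The first column of $\Gamma$ is written $\gamma(F)$. The submodel $\mathcal N_\sigma$ consists of the normal distributions $N(\mu,\Sigma_\gamma)$, where $\|\gamma\|=1$ and

$$\Sigma_\gamma=\sigma^2I_p+(1-\sigma^2)\gamma\gamma^T .$$

An *axis* is a unit vector up to sign. Axes are compared by their angle $\angle\in[0,\pi/2]$, and $B(\gamma,t)$ is the closed ball of radius $t$ in this metric. A set of axes is *$t$-separated* if its pairwise angles are at least $t$. The spatial sign is $S(x)=x/\|x\|$, with $S(0)=0$.

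Positive constants $c$ and $C$ may change from line to line. Unless called absolute, they may depend on $p$ and on the exponents $\beta$ and $\eta$ below. We write $a\asymp b$ if $cb\le a\le Cb$.

### 2.2. Three classes of functionals

Let $0<\epsilon<1$ be the contamination fraction, and put

$$\alpha=1-\epsilon,\qquad \ell=\log(e/\alpha).$$

A distribution $G$ has the form $\alpha F+\epsilon H$ exactly when $G\ge\alpha F$ as measures. Consider functionals $T$ that assign at most $m$ axes to each $G$. They may depend on $\epsilon$ and $\sigma$, and no continuity is required. The minimax bias is

$$b_m(\epsilon,\sigma)=\inf_T\ \sup_{F\in\mathcal E_\sigma}\ \sup_{G\ge\alpha F}\ \min_{v\in T(G)}\angle(v,\gamma(F)).$$

We study it in three settings.

* **S.** The centre is known to be $0$, and $T(G)$ depends only on the distribution of $S(x)$. This includes the spatial sign covariance matrix and Tyler's matrix with known centre.
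* **SS.** The centre is unknown, and $T(G)$ depends only on the distribution of $S(x_1-x_2)$ for independent $x_1,x_2\sim G$. This includes both symmetrised estimators studied by Taskinen et al. (2012).
* **U.** The centre is unknown and $T$ is unrestricted. This includes signs centred at any location functional.

In each setting, indicated by a subscript, define

$$\epsilon^*(\sigma)=\inf\{\epsilon:b_1(\epsilon,\sigma)=\pi/2\},\qquad
m(\epsilon)=\min\{m:b_m(\epsilon,\sigma)\le\sigma\text{ for all }\sigma\}.$$

The first quantity is the best possible breakdown point, where breakdown means that the bias reaches a right angle. Avoiding breakdown is a weak guarantee when $\alpha\le1/2$, since a mixture of two model distributions then forces a bias of $\pi/4$. The second quantity asks for accuracy instead. An axis within angle $\sigma$ of $\gamma(F)$ loses at most $\sigma^2\lambda_1$ of the explained scatter, which is the bound on the second eigenvalue.

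Call an axis *feasible* for $G$ if it equals $\gamma(F)$ for some model distribution with $\alpha F\le G$. Three facts will be used repeatedly.

* If all axes of a plane are feasible for one $G$, then $b_1=\pi/2$.
* If $N$ feasible axes for one $G$ are $3\sigma$-separated, then $m(\epsilon)\ge N$.
* Reporting a maximal $\sigma$-separated set of feasible axes gives bias at most $\sigma$.

In the first two, the single $G$ may be replaced by a family of distributions on which every permitted $T$ is constant.

### 2.3. Unions of tubes

A *$\delta$-tube*, $0<\delta<1$, is a solid circular cylinder of length $1$ and radius $\delta$. Volume is denoted by $|\cdot|$. We use the Kakeya conjecture in the following form.

**K(p).** *For every $\eta>0$ there is $c>0$ such that, for all $\delta$ and all $\delta$-tubes $Z_1,\dots,Z_N$ in $\mathbb R^p$ with $\delta$-separated axes,*

$$\Big|\bigcup_i Z_i\Big|\ge c\,\delta^\eta N|Z_1| .$$

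This implies that a bounded set containing a unit segment in every direction has Minkowski dimension $p$. Córdoba (1977) proved K(2), and Wang and Zahl (2025, Theorem 1.2) proved K(3). The latter result is stated for tubes in a unit ball. The general case follows by covering the space with unit balls of bounded overlap.

## 3. Robustness bounds for the first eigenvector

### 3.1. Functionals based on spatial signs

**Theorem 1.** *For fixed $p\ge2$,*

$$1-\epsilon^*_S(\sigma)\asymp\sigma,\qquad 1-\epsilon^*_{SS}(\sigma)\asymp\sigma^{1/2},\qquad m_S(\epsilon)\asymp\alpha^{-1},\qquad m_{SS}(\epsilon)\asymp\alpha^{-2}.$$

*With a known centre, unrestricted functionals have the same orders as in setting S.*

The known-centre statements are elementary and serve as a benchmark. In setting SS, a fraction $\alpha^2$ of the pairs is clean. The proof shows that the other pairs can be given any positive, even and continuous sign density. Hence no choice of functional in this class recovers the loss.

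### 3.2. Breakdown points with an unknown centre

The following example shows how the contamination can exploit an unknown centre.

**Theorem 2.** *For every $p\ge2$ and $0<\sigma<1$ there is a distribution $G$ such that, for every axis $\gamma$ and a suitable centre $\mu(\gamma)$,*

$$G\ \ge\ c\,\{\sigma\log(e/\sigma)\}^{p-1}\,N(\mu(\gamma),\Sigma_\gamma).$$

With a common centre the largest possible factor is $\sigma^{p-1}$, because the supremum of the densities is then $\sigma^{1-p}$ times a standard normal density. The planar case of the example determines the order of the breakdown threshold in all dimensions.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $p\ge2$ and $0<\sigma<1$,*

$$c\,\sigma\log(e/\sigma)\le 1-\epsilon^*_U(\sigma)\le16\,\sigma\log(e/\sigma). \tag{2}$$

*The lower bound also holds for the model $\mathcal N_\sigma$. For $p=2$ and the model $\mathcal E_\sigma$,*

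$$1-\epsilon^*_S=\sigma,\qquad 1-\epsilon^*_{SS}=\sigma^{1/2},\qquad 1-\epsilon^*_U\ge\frac{\sigma}{1-(1-\sigma^2)^2/16}. \tag{3}$$

By (3), an unknown centre strictly lowers the best planar breakdown point at every eigenvalue ratio. This includes $\sigma>1/2$, where all three breakdown points are below one half.

### 3.3. Numbers of candidate axes

**Theorem 4.** *For fixed $p\ge2$,*

$$c\,\ell^{\,p-1}/\alpha\le m_U(\epsilon)\le C(\ell/\alpha)^{7/4}.$$

*The lower bound also holds for the models $\mathcal N_\sigma$. If $p=2$, then $m_U(\epsilon)\asymp\ell/\alpha$.*

Thus $m_U/m_S\to\infty$ and $m_U/m_{SS}\to0$ as $\alpha\to0$, in every dimension. The next theorem says when an unknown centre costs less than any power of $1/\alpha$.

**Theorem 5.** *For each $p\ge2$, the following are equivalent.*

*(i) The conjecture K(p) holds.*

*(ii) For every $\eta>0$ there is $C$ such that $m_U(\epsilon)\le C\alpha^{-1-\eta}$ for all $\epsilon$.*

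*(iii) Statement (ii) holds with $\mathcal N_\sigma$ in place of $\mathcal E_\sigma$.*

In (ii), the competing distributions may have different radial laws and different minor eigenvalues, and they need not have densities or moments. The theorem of Wang and Zahl now gives the following.

**Corollary 1.** *If $p=3$, then $c\,\ell^2/\alpha\le m_U(\epsilon)\le C\alpha^{-1-\eta}$ for every $\eta>0$.*

The accuracy $\sigma$ matters here. Lemma 3 below, with equal weights, shows that an $(8\sigma/\alpha)$-separated set of feasible axes has at most $2/\alpha$ members. At that coarser accuracy, lists of order $1/\alpha$ suffice even with an unknown centre.

**Table 1.** Orders of the optimal quantities for fixed $p$.

| Setting | $1-\epsilon^*$ | $m(\epsilon)$ |
|---|---|---|
| Known centre | $\sigma$ | $\alpha^{-1}$ |
| Signs of differences | $\sigma^{1/2}$ | $\alpha^{-2}$ |
| Unknown centre, $p=2$ | $\sigma\log(e/\sigma)$ | $\ell/\alpha$ |
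| Unknown centre, $p=3$ | $\sigma\log(e/\sigma)$ | $\alpha^{-1-o(1)}$, at least $\ell^2/\alpha$ |
| Unknown centre, $p\ge4$ | $\sigma\log(e/\sigma)$ | between $\ell^{p-1}/\alpha$ and $(\ell/\alpha)^{7/4}$ |

## 4. Conclusions

Signs of pairwise differences remove the centre at the price of squaring the clean fraction. Under heavy contamination this price can be reduced but not eliminated. The unavoidable part is one logarithm for the breakdown threshold. For accurate lists, it is smaller than every power exactly when K(p) holds.

The lower bounds in setting U use a single contaminated distribution, so more observations cannot overcome them. The upper bounds describe what can be identified from $G$ when $\epsilon$ and $\sigma$ are given. We make no claim about the sampling error, efficiency or computation of the functionals that attain them.

## Appendix: proofs of the results

**Lemma 1.** *Let every axis in a set $A$ be within angle $\sigma$ of one of $\gamma_1,\dots,\gamma_N$. Suppose that a measure $w$ of mass at most one satisfies $w(B(\gamma_i,r_i))\ge4r_i$ for some radii $r_i\ge\sigma$, $i=1,\dots,N$. Then some axis is within angle $\arccos\sigma$ of every axis in $A$.*

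*Proof.* Go through the balls in order of decreasing radius, keeping each one that is disjoint from those already kept. Let $I$ index the kept balls. Then $\sum_I4r_i\le1$, and each $\gamma\in A$ is within angle $3r_i$ of some $\gamma_i$ with $i\in I$.

Choose the signs in $v=\sum_I\pm4r_i\gamma_i$ to maximise $\|v\|$. Reversing one sign cannot increase the norm, so $|v^T\gamma_i|\ge4r_i$ for $i\in I$. Since $\|v\|\le1$, we get $|S(v)^T\gamma|\ge4r_i-3r_i\ge\sigma$. ∎

**Lemma 2.** *Let $F\in\mathcal N_\sigma$, and let $h_F$ be the density of $S(x_1-x_2)$ under $F$. Let $h$ be an even continuous probability density on the sphere with $h>\alpha^2h_F$ everywhere. Then there is a distribution $G\ge\alpha F$ under which $S(x_1-x_2)$ has density $h$.*

*Proof.* For a finite measure $Q$, let $\Psi(Q)$ be the image of $Q\otimes Q$ under $S(x_1-x_2)$. Call $Q$ admissible if it is the sum of $\alpha F$ and a compactly supported measure, and $\Psi(Q)$ has a continuous density that is everywhere below $h$. The measure $\alpha F$ is admissible.

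Let $Q$ be admissible with mass $a<1$, and put $b=(1+a)/2$. The difference between $h$ and the density of $\Psi(Q)$ is $(1-a^2)g$, where $g$ is a positive, even and continuous probability density. Let $y$ have density $f(y)=g(S(y))\chi(\|y\|)$, with $\chi$ continuous and supported in $[1,2]$. If $x$ is independent of $y$ and has a finite $p$th moment, then $S(Ry-x)$ has the continuous density

$$u\mapsto E\int_0^\infty f(su+x/R)\,s^{p-1}\,ds .$$

This converges uniformly to $g$ as $R\to\infty$ by dominated convergence, because $f$ is uniformly continuous and the integral is at most $C_f(1+\|x\|/R)^p$.

Add to $Q$ the distributions of $R_1y,\dots,R_ny$, each with mass $(b-a)/n$, choosing the $R_i$ successively large. Pairs from the same added piece contribute to $\Psi$ a fixed continuous density multiplied by $(b-a)^2/n$. The other new pairs contribute mass $b^2-a^2-(b-a)^2/n$, with normalised density as close to $g$ as desired. For large $n$, the remaining difference from $h$ is therefore uniformly close to $(1-b^2)g>0$. The enlarged measure is admissible and has mass $b$.

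Repeating this step gives an increasing sequence whose limit is a probability measure $G\ge\alpha F$. By monotone convergence, $\Psi(G)$ is bounded above by the measure with density $h$. Both have mass one, so they are equal. ∎

**Proof of Theorem 1.** We start with the upper bounds. Under (1), the angle between $x-\mu$ and $\gamma(F)$ has tangent at most $\sigma(1-u_1^2)^{1/2}/|u_1|$. The angle is therefore at most $\sigma/3$ with probability at least $q=P(u_1^2\ge9/10)>0$.

In setting S, let $w$ be the distribution under $G$ of the axis of $x$, omitting any mass at zero. Every feasible axis belongs to

$$A=\{\gamma:w(B(\gamma,\sigma/3))\ge q\alpha\},$$

which depends only on $w$. A $\sigma$-separated subset of $A$ has at most $1/(q\alpha)$ members, so $m_S\le C/\alpha$. If $q\alpha\ge4\sigma$, Lemma 1 applies to a maximal such subset with $r_i=\sigma$, and gives $b_1<\pi/2$.

Under $F$, the difference $x_1-x_2$ has a centred distribution in $\mathcal E_\sigma$. Also, $G\otimes G\ge\alpha^2F\otimes F$. The same argument therefore applies in setting SS with $\alpha^2$ in place of $\alpha$.

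For the lower bounds with a known centre, take $\sigma$ small and average $\lfloor1/\alpha\rfloor$ distributions $N(0,\Sigma_\gamma)$ with $3\sigma$-separated axes. This gives $m\ge\lfloor1/\alpha\rfloor$. Moreover, for every $\gamma$ in the first coordinate plane,

$$G_0=N(0,\operatorname{diag}(1,1,\sigma^2,\dots,\sigma^2))\ge\sigma N(0,\Sigma_\gamma).$$

Hence $1-\epsilon^*\ge\sigma$. Neither argument restricts the functional.

In setting SS, take $N=\lceil\alpha^{-2}\rceil-1$ normal distributions $F_i$ as above, and apply Lemma 2 to each with $h=N^{-1}\sum_ih_{F_i}$. All the resulting $G_i$ give the same value of $T$, so $m_{SS}\ge N\ge\alpha^{-2}/2$. If $\alpha^2<\sigma$, take instead for $h$ the sign density of $G_0$. Lemma 2 then applies to every axis in the first coordinate plane, so $1-\epsilon^*_{SS}\ge\sigma^{1/2}$. ∎

**Proof of Theorem 2.** If $\sigma>1/16$, take $G=N(0,I_p)$. Otherwise put

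$$n=\lfloor\tfrac12\log_2(1/\sigma)\rfloor\ge2,\qquad t_l=\log\frac{l}{n+1-l},\quad l=1,\dots,n.$$

For $s\in[0,1]$, fix a binary expansion $s=\sum_le_l2^{-l}$ and set $a(s)=-\sum_{l\le n}e_l2^{-l}t_l$. Then

$$a(s)+ts=\sum_{l\le n}e_l2^{-l}(t-t_l)+t\sum_{l>n}e_l2^{-l}.$$

Let $Y_t$ be the set of these values as $s$ varies. Fixing the first $k<n$ digits shows that $Y_t$ is covered by $2^k$ intervals of total length at most

$$L_k(t)=\sum_{j=1}^{n-k}2^{-j}|t-t_{k+j}|+2^{k-n}|t| .$$

If $|t|\ge\log n$, then $L_0(t)\le2|t|\le2|t|e^{|t|}/n$. Otherwise choose $k$ with $t_k\le t<t_{k+1}$, and put $q=n+1-k$. For $1\le j\le q-1$,

$$0<t_{k+j}-t\le\frac jk+\frac j{q-j}\le j(j+1)\Big(\frac1k+\frac1q\Big).$$

Also $2^{k-n}\le1/q$. The choice of $k$ gives $(n+1)/q\le1+e^t$ and $(n+1)/(k+1)\le1+e^{-t}$, so $1/k+1/q\le6e^{|t|}/n$. In both cases the total length is at most $Ce^{2|t|}/n$. Since $2^n\sigma\le\sigma^{1/2}\le C/n$,

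$$I(t):=\int\sup_{y'\in Y_t}\exp\Big\{-\frac{(y-y')^2}{4p\sigma^2}\Big\}dy\le\frac{Ce^{2|t|}}n+C2^n\sigma\le\frac{Ce^{2|t|}}n .$$

For $s\in[0,1]^{p-1}$, let $f_s$ be the density of $N(\mu,\Sigma_\gamma)$ with $\gamma\propto(1,s)$ and $\mu=(0,a)$, where $a_j=a(s_j)$. Write $x=(t,y)$ and $x-\mu=\xi\gamma+\zeta$ with $\zeta\perp\gamma$. The squared Mahalanobis distance is $D=\xi^2+\|\zeta\|^2/\sigma^2$. We have $t^2\le D$ and

$$\|y-a-ts\|^2\le(1+\|s\|^2)\|\zeta\|^2\le p\sigma^2D.$$

Consequently

$$f_s(t,y)\le\sigma^{1-p}e^{-t^2/4}\prod_{j=1}^{p-1}\exp\Big\{-\frac{(y_j-a(s_j)-ts_j)^2}{4p\sigma^2}\Big\}.$$

The function $\sup_sf_s$ is lower semicontinuous, and

$$\int\sup_sf_s\le\sigma^{1-p}\int e^{-t^2/4}I(t)^{p-1}dt\le C(\sigma n)^{1-p}.$$

Normalise it to a probability density. Finitely many rotations of the set of axes $(1,s)$ cover all axes, and their number depends only on $p$. The average of the corresponding rotated distributions is the required $G$, since $n\asymp\log(e/\sigma)$. ∎

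**Lemma 3.** *Let $F_1,\dots,F_N\in\mathcal E_\sigma$ satisfy $\alpha F_i\le G$. Put $\theta_{ij}=\angle(\gamma(F_i),\gamma(F_j))$ and $\kappa_{ij}=\min(1,4\sigma/\theta_{ij})$, with $\kappa_{ij}=1$ when $\theta_{ij}=0$. Every probability vector $w$ satisfies $\sum_{i,j}w_iw_j\kappa_{ij}\ge\alpha$.*

*Proof.* Let $f_i=dF_i/dG\le1/\alpha$. We first show that

$$\int\min(f_i,f_j)\,dG\le\kappa_{ij}. \tag{4}$$

Assume $\theta=\theta_{ij}>0$, and project onto the plane spanned by the two axes. Let $d_i(x)$ be the distance in this plane to the line through the projected centre of $F_i$ with direction $\gamma(F_i)$. Define $d_j$ likewise.

Under $F_i$, the centred projection has coordinates $R(\cos\phi,\sigma'\sin\phi)$ along and across $\gamma(F_i)$. Here $\sigma'\le\sigma$, and $\phi$ is uniform and independent of $R>0$. For a constant $a$,

$$d_i=R\sigma'|\sin\phi|,\qquad d_j=|R\cos\phi\sin\theta-R\sigma'\sin\phi\cos\theta-a| .$$

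Given $R$, the event $d_j\le d_i$ implies $|\cos\phi-a'|\le\tan\omega\,|\sin\phi|$, where $a'$ is fixed and $\omega=\arctan(2\sigma/\sin\theta)$. By symmetry we may take $\phi\in[0,\pi]$, and the inequality becomes

$$\cos(\phi+\omega)\le a'\cos\omega\le\cos(\phi-\omega).$$

If it has a solution, then $a'\cos\omega=\cos\psi$ for some $\psi\in[0,\pi]$, and every solution has $|\phi-\psi|\le\omega$. Thus $F_i(d_j\le d_i)\le2\omega/\pi\le2\sigma/\theta$. The same bound holds for $F_j(d_i\le d_j)$. The two events cover the space, which proves (4).

Give $\mathbb R^p\times(0,1/\alpha)$ the measure $G\otimes dt$, of total mass $1/\alpha$. The sets $A_i=\{(x,t):t<f_i(x)\}$ have measure one, and $A_i\cap A_j$ has measure at most $\kappa_{ij}$ by (4). The Cauchy–Schwarz inequality gives

$$1=\Big(\int\sum_iw_i1_{A_i}\Big)^2\le\frac1\alpha\sum_{i,j}w_iw_j\kappa_{ij}.\qquad∎$$

**Proof of Theorem 3.** For the lower bound in (2), take the product of the planar distribution of Theorem 2 with $N(0,\sigma^2I_{p-2})$. All axes of a plane are then feasible when $\alpha\le c\sigma\log(e/\sigma)$, with $c$ absolute.

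For the upper bound, suppose that $1>\alpha\ge16\sigma\log(e/\sigma)$, so that $\sigma<1/16$. Let $\gamma_1,\dots,\gamma_N$ be a maximal $\sigma$-separated set of feasible axes. Let $w$ minimise $\sum w_iw_j\kappa_{ij}$ over probability vectors, and regard it as a measure on these axes. Differentiating towards the $i$th vertex of the simplex and using Lemma 3 gives

$$\alpha\le\sum_jw_j\kappa_{ij}=\int_{4\sigma}^\infty w(B(\gamma_i,t))\frac{4\sigma}{t^2}\,dt\qquad\text{for every }i.$$

If $w(B(\gamma_i,t))<4t$ for all $t\ge4\sigma$, the integral is at most $16\sigma\log\{1/(4\sigma)\}+4\sigma<\alpha$, a contradiction. Lemma 1 therefore applies, and $b_1\le\arccos\sigma$.

Now let $p=2$. The inequalities $1-\epsilon^*_S\ge\sigma$ and $1-\epsilon^*_{SS}\ge\sigma^{1/2}$ were shown in the proof of Theorem 1. For the converse in setting S, suppose $\alpha>\sigma$ and fix $\tau\in(\sigma/\alpha,1)$. Choose $N$ so large that, with $t=\tau\pi/(2N)$,

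$$q:=\frac{2\alpha}\pi\arctan\frac{\tan t}\sigma>\frac1N.$$

This is possible because $Nq\to\alpha\tau/\sigma>1$. With $w$ as in the proof of Theorem 1, every feasible axis lies in $A=\{\gamma:w(B(\gamma,t))\ge q\}$. Among $N$ equally spaced axes, one is at angle at least $(1-\tau)\pi/(2N)$ from all of $A$, since otherwise there would be $N$ disjoint arcs of mass at least $q$. Reporting its perpendicular gives $b_1<\pi/2$. Setting SS follows with $\alpha^2$ in place of $\alpha$.

Finally, put $b=(1-\sigma^2)/8$ and $h(\phi)=1+b\cos3\phi$. Since $h+h''>0$, this is the support function of a convex set $K$, whose area is

$$\tfrac12\int_0^{2\pi}(h^2-h'^2)\,d\phi=\pi(1-4b^2).$$

Let $u_\theta=(\cos\theta,\sin\theta)$. Consider the ellipse with semi-axes $1$ and $\sigma$, major direction $u_\theta$, and centre $b\cos3\theta\,u_\theta-3b\sin3\theta\,u_{\theta+\pi/2}$. Its support function at $\theta+d$ is

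$$\sqrt{1-8b\sin^2d}+b(\cos3\theta\cos d-3\sin3\theta\sin d).$$

The square root is at most $1-4b\sin^2d$. The bracket equals $\cos3(\theta+d)+4\sin^2d\cos(3\theta+d)$. The support function is therefore at most $h(\theta+d)$, and the ellipse lies in $K$. So the uniform distribution on $K$ dominates $\sigma/(1-4b^2)$ times the uniform distribution on each of these ellipses. This proves (3). ∎

For the remaining proofs, let $k(N)$ be the infimum of $|\bigcup Z_i|/|Z_1|$ over all $\delta$ and all families of $N$ $\delta$-tubes with $\delta$-separated axes. The next lemma transfers volume bounds to arbitrary elliptical distributions.

**Lemma 4.** *Let $0<\beta\le1$. If $k(N)\ge cN^\beta$ for all $N$, then $m_U(\epsilon)\le C(\ell/\alpha)^{1/\beta}$.*

*Proof.* Let $F_1,\dots,F_N\in\mathcal E_\sigma$ have centres $\mu_i$ and $\sigma$-separated axes $\gamma_i$, with $\alpha F_i\le G$. Write $P_i$ for probability under representation (1) of $F_i$. We construct a rule that guesses $i$ from one observation, at first with the help of its scale.

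Define the integer $J$ by $2^J\le r<2^{J+1}$, and put $w_{ij}=P_i(J=j)$. Let $Z_{ij}$ be the cylinder with centre $\mu_i$, axis $\gamma_i$, length $2^j$ and radius $2^j\sigma$. Let $z$ be independent of $(r,u)$ and uniform on the ball of radius $4\sigma$.

Under $P_i$, given any $r$ with $J=j$, the density of $x+2^jz$ is at least $c/|Z_{ij}|$ on $Z_{ij}$. To see this, rescale to $j=0$ and take a point $y\in Z_{i0}$ with axial coordinate $t\in[-1/2,1/2]$. The density of $u_1$ is bounded below on $[-1/2,1/2]$, so the event $|ru_1-t|\le\sigma$ has probability at least $c\sigma$. On this event $\|x-y\|\le\sigma+2\sigma+\sigma$. The density at $y$ is thus at least $c\sigma^{1-p}$.

Let $D_j(y)$ be the first index that maximises $w_{ij}$ among those $i$ with $y\in Z_{ij}$, and let $D_j(y)=0$ if there is none. Then

$$\sum_iP_i\{D_J(x+2^Jz)=i\}\ge c\sum_j\frac1{|Z_{1j}|}\int\max_i\{w_{ij}1_{Z_{ij}}(y)\}\,dy
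=c\sum_j\int_0^\infty\frac{\big|\bigcup_{i:w_{ij}>t}Z_{ij}\big|}{|Z_{1j}|}\,dt .$$

Since $k(n)\ge cnN^{\beta-1}$ for $n\le N$, and $\sum_{i,j}w_{ij}=N$, we obtain

$$\sum_iP_i\{D_J(x+2^Jz)=i\}\ge c_1N^\beta . \tag{5}$$

Next we remove the knowledge of $J$. Put $\rho(x)=\min_l\|x-\mu_l\|$. Under $P_i$ we have $\rho(x)\le r$. The density of $u_1$ is at most $C(1-u_1^2)^{-1/2}$, so any interval of length $2s$ has probability at most $C\sqrt s$. Conditioning on $r$ and projecting onto $\gamma_i$ gives

$$P_i\{\rho(x)\le sr\}\le CN\sqrt s .$$

Take $s=c_2N^{-4}$, with $c_2$ so small that these $N$ probabilities sum to at most $c_1/2$. When $\rho(x)>sr$, the integer $J$ belongs to

$$\mathcal J(x)=\{j:\rho(x)/2<2^j<\rho(x)/s\},$$

which has at most $C\log(eN)$ members. Define

$$\psi_i(x)=\sum_{j\in\mathcal J(x)}P_z\{D_j(x+2^jz)=i\}.$$

Then $\sum_i\psi_i\le C\log(eN)$ everywhere, and (5) gives

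$$\frac{c_1}2N^\beta\le\sum_i\int\psi_i\,dF_i\le\frac1\alpha\int\sum_i\psi_i\,dG\le\frac{C\log(eN)}\alpha .$$

This implies first that $\log(eN)\le C\ell$, and then that $N\le C(\ell/\alpha)^{1/\beta}$. ∎

The last lemma is purely geometric and uses standard reductions.

**Lemma 5.** *(a) $k(N)\ge cN^{4/7}$. (b) If K(p) holds, then $k(N)\ge cN^\beta$ for every $\beta<1$.*

*Proof.* (a) We use the following result of Katz and Tao (1999, Theorem 1.1). If $(A_i,B_i)$ are pairs in $\mathbb Z^{p-1}$ such that each of $A_i$, $B_i$, $A_i+B_i$ and $A_i+2B_i$ takes at most $M$ values, then $A_i-B_i$ takes at most $M^{7/4}$ values.

Let the union of the tubes have volume $V|Z_1|$. We may assume $\delta\le1/10$, since otherwise $N\le C$. Keep $cN$ tubes whose axes are within angle $1/10$ of one axis, taken as the first coordinate axis. Suppose that $N_j$ of them have their centres in the slab $j/10\le x_1<(j+1)/10$, and that the union has volume $V_j|Z_1|$ in this slab.

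At $x_1=(j+t)/10$, $0\le t<1$, write the other coordinates of these $N_j$ central lines as $\delta(a_i+tv_i)$. The angle between $(1,s)$ and $(1,s')$ is at most $\|s-s'\|$, so the $v_i$ are at least $1/10$ apart. Let $n(t)$ count the unit lattice cubes that contain some $a_i+tv_i$. Each cross-section of a tube contains a ball of radius $\delta$ about its central line, so $\int_0^1n(t)\,dt\le CV_j$. By averaging, some $t\in[0,1/2)$ satisfies

$$n(t)+n(t+\tfrac14)+n(t+\tfrac13)+n(t+\tfrac12)\le CV_j .$$

Let $A_i$ and $B_i$ be the coordinatewise integer parts of $a_i+tv_i$ and $a_i+(t+\frac12)v_i$. Up to bounded errors, $A_i+B_i$ equals $2\{a_i+(t+\frac14)v_i\}$ and $A_i+2B_i$ equals $3\{a_i+(t+\frac13)v_i\}$. All four expressions therefore take at most $CV_j$ values. On the other hand, $B_i-A_i=v_i/2+O(1)$ takes at least $cN_j$ values. Hence $N_j\le CV_j^{7/4}$, and summing over $j$ gives $N\le CV^{7/4}$.

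(b) Put $\rho=\pi N^3\delta$. If $\rho\ge1/10$, then K(p) gives $|\bigcup Z_i|\ge cN^{1-3\eta}|Z_1|$ directly.

Otherwise, link two tubes when their angle is at most $\pi N^2\delta$. Tubes at angle $\theta$ intersect in volume at most $(2\delta/\sin\theta)|Z_1|\le(\pi\delta/\theta)|Z_1|$. The intersections of unlinked pairs thus have total volume at most $|Z_1|/2$. It follows that $|\bigcup Z_i|$ is at least half the sum of the volumes of the unions over the connected components.

The axes of one component lie within angle $\rho$ of one of them. Stretch the orthogonal complement of that axis by $1/\rho$. The new slopes have norm at most $2$ and are at least $\delta/\rho=1/(\pi N^3)$ apart. Each stretched tube contains a circular cylinder of length $1/4$ and radius $cN^{-3}$ about its central line, and this cylinder fills a fixed fraction of it. After dilation by $4$, K(p) applies with tube radius of order $N^{-3}$. A component of $n$ tubes therefore has a union of volume at least $cN^{-3\eta}n|Z_1|$. Sum over the components and take $3\eta=1-\beta$. ∎

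**Proof of Theorem 4.** The general upper bound follows from Lemmas 4 and 5(a).

For $p=2$, take $N$ feasible axes that are $\sigma$-separated. On either side of a given axis, the $j$th nearest is at angle at least $j\sigma$. Lemma 3 with equal weights gives

$$\alpha\le\frac1N\Big(1+8\sum_{j\le N}\frac1j\Big),$$

so $N\le C\ell/\alpha$.

For the lower bound we may assume that $\alpha$ is small. Choose $\sigma$ so that $\alpha=c\{\sigma\log(e/\sigma)\}^{p-1}$, with $c$ from Theorem 2. For the distribution of that theorem every axis is feasible in $\mathcal N_\sigma$, and there are $c\sigma^{1-p}$ axes that are $3\sigma$-separated. Since $\sigma^{p-1}\le C\alpha$, we have $\log(e/\sigma)\ge c\ell$. Hence

$$m_U(\epsilon)\ge c\sigma^{1-p}\ge c\,\ell^{\,p-1}/\alpha.\qquad∎$$

**Proof of Theorem 5.** Lemmas 4 and 5(b) show that (i) implies (ii). Since $\mathcal N_\sigma\subset\mathcal E_\sigma$, (ii) implies (iii).

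Assume (iii). Take $\delta$-tubes $Z_1,\dots,Z_N$ with centres $\mu_i$ and $\delta$-separated axes $\gamma_i$, and put $V=|\bigcup Z_i|/|Z_1|\ge1$. Let $\sigma=\delta/3$. Choose $R=C\sqrt{\log(eN)}$ so that $P(\chi^2_p>R^2/4)\le1/N$, and let $f_i$ be the density of $N(R\mu_i,\Sigma_{\gamma_i})$.

Each $f_i$ is at most $C/|Z_1|$ and has mass at most $1/N$ outside the dilated tube $RZ_i$. Therefore

$$\int\max_if_i\le CR^pV+1\le M:=C\{\log(eN)\}^{p/2}V .$$

Let $G$ have density proportional to $\max_if_i$, and take $\alpha=1/M$. The $N$ axes are feasible in $\mathcal N_\sigma$ and are $3\sigma$-separated. By (iii), $N\le CM^{1+\eta}$, and so $V\ge cN^{1-2\eta}$. Separation of the axes gives $N\le C\delta^{1-p}$. Hence

$$V\ge c\,\delta^{2\eta(p-1)}N .$$

As $\eta>0$ is arbitrary, K(p) holds. ∎

**Proof of Corollary 1.** The lower bound is that of Theorem 4. The upper bound follows from Theorem 5 and K(3). ∎
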